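\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,fullpage,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\FDR}{FDR}
\DeclareMathOperator{\FDP}{FDP}
\newcommand{\cH}{\mathcal{H}_0}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\BH}{\mathcal{R}_{\operatorname{BH}}}
\newcommand{\ST}{\mathcal{R}_{\operatorname{stab}}}

\title{Exact False Discovery Rate Control at Bounded Cost for Average Significance Level Controlling Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When tests control significance level only on average over the hypotheses, the Benjamini--Hochberg (BH) procedure controls the false discovery rate (FDR) asymptotically, but not in finite samples. The available corrections divide the nominal level by $1.93$ under independence and by a logarithmic factor in general, and typically give up a fixed fraction of the discoveries or more. We show that a bounded number is enough. We give a nonrandomized procedure that controls FDR in finite samples whenever each null $p$-value is independent of the $p$-values outside a set of size $D$. Under local dependence and a regularity condition, the expected number of BH discoveries that it omits is $O(D)$, however many hypotheses are tested. No procedure with FDR control can improve on this order. Under the same conditions, the FDR of BH itself exceeds its nominal level by at most $O(D/n)$ when there are about $n$ discoveries, and this rate is attained. The validity results come from an extension of the Benjamini--Yekutieli correction in which the correction is chosen from the data.
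\end{abstract}

\section{Introduction}

Let $p=(p_1,\ldots,p_m)$ be $p$-values for $m$ hypotheses, and let $\cH\subseteq\{1,\ldots,m\}$ index those that are true. Classical multiple testing theory assumes that $P(p_i\le t)\le t$ for every $i\in\cH$. We assume only the \emph{average significance level} condition of \citet{armstrong}:
\begin{align}\label{eq:avg}
\frac1m\sum_{i\in\cH}P(p_i\le t)\le t\quad\text{for all }t\in[0,1].
\end{align}
Such $p$-values, also called compound $p$-values, arise from confidence intervals with average coverage, from empirical Bayes methods and from pooled permutation tests.

\citet{armstrong} gives two guarantees for the false discovery rate (FDR) under (\ref{eq:avg}). The procedures of \citet{by} and \citet{br} control FDR in finite samples under any dependence. The more powerful procedure of \citet[][BH]{bh} controls FDR asymptotically if the dependence is weak and a positive fraction of the hypotheses is rejected. \citet{bs} show that, for independent $p$-values, BH at level $q$ has FDR at most $1.93q$, with a smaller factor under an added assumption on the individual null distributions. They also show that the FDR can reach $7q/6$ under independence, and that positive dependence can inflate it by a factor of order $\log m$. Finite sample control is therefore currently obtained by running BH at level $q/1.93$ under independence \citep[see][]{ir}, and at level about $q/\log m$ otherwise. In the regime of the asymptotic theorem, either choice typically forfeits a number of discoveries proportional to $m$.

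We ask how many discoveries must be forfeited to make the asymptotic guarantee exact. For locally dependent $p$-values with neighborhoods of size $D$, we find that the answer is of order $D$ in regular problems, regardless of $m$. Our procedure lowers the BH cutoff slightly, by an amount determined by how far the cutoff would move if a few $p$-values were changed. Its validity requires only (\ref{eq:avg}) and an upper bound on $D$. The neighborhoods need not be known, and regularity is used only to bound the cost. We also sharpen the $q+o(1)$ bound for unmodified BH to $q+O(D/n)$, where $n$ is the order of the number of discoveries and may be much smaller than $m$. For comparison, the false discovery proportion itself fluctuates on the larger scale $m^{-1/2}$ in the classical independent model \citep{neuvial}.

Other finite sample methods use more information than (\ref{eq:avg}). \citet{ddr} take the individual null distributions to be known. \citet{fl} calibrate cutoffs using a model for the dependence. \citet{nf} treat classical $p$-values with a known dependency graph.

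Our proofs combine several existing ideas. Shape functions are due to \citet{br}, and their expression through calibrators and $e$-values to \citet{wr} and \citet{iwr}. Resampling a neighborhood is standard in Stein's method \citep{gr} and resembles the stability argument of \citet{be}. Reporting a result only after checking its stability, and making the check vary slowly with the data, are ideas from differential privacy \citep{dl,nrs}.

Section \ref{sec:setup} fixes notation and summarizes the results. Section \ref{sec:finite} states and proves the finite sample guarantees. Section \ref{sec:asymptotic} states the results on cost and rates, which are proved in the Supplementary Material.

\section{Setup and Overview of Results}\label{sec:setup}

For a set $\cR$ of rejected hypotheses, write
\[
\FDP(\cR)=\frac{\#(\cR\cap\cH)}{\#\cR\vee1},\qquad \FDR(\cR)=E\,\FDP(\cR).
\]
Fix $q\in(0,1)$. For $x\in[0,1]^m$, $1\le k\le m$ and any integer $s$, let
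\[
N_k(x)=\#\{i:x_i\le qk/m\},\qquad
r_s(x)=\max\{k\in\{1,\ldots,m\}:N_k(x)\ge k+s\},
\]
with $\max\emptyset=0$. We drop the argument when it is $p$. The BH procedure rejects $\BH=\{i:p_i\le qr_0/m\}$, a set of size $r_0$. The number $r_s$ is the last index at which the BH inequality holds with margin $s$, and it is nonincreasing in $s$. We compare two vectors through $d(x,y)=\max_k|N_k(x)-N_k(y)|$. Directly from the definitions,
\begin{align}\label{eq:shift}
d(x,y)\le j\quad\Longrightarrow\quad r_{s+j}(y)\le r_s(x)\le r_{s-j}(y).
\end{align}

Call $p^{(i)}$ a \emph{decoupled copy} for $i$ if it has the same distribution as $p$ and is independent of $p_i$. Our weak dependence condition, for an integer $D\ge1$ and a number $\delta\ge0$, is that there are decoupled copies with
\begin{align}\label{eq:dep}
P\bigl(d(p,p^{(i)})>D\text{ for some }i\in\cH\bigr)\le\delta .
\end{align}
The main case has $\delta=0$. Suppose that each $i\in\cH$ belongs to a set $B_i$ of at most $D$ indices such that $p_i$ is independent of $(p_j)_{j\notin B_i}$. Keep the coordinates outside $B_i$ and, using fresh randomness, redraw those in $B_i$ from their conditional distribution given the rest. The result is a decoupled copy that differs from $p$ in at most $D$ coordinates, so (\ref{eq:dep}) holds with $\delta=0$. In particular, the independence assumption of \citet{bs} gives $D=1$, and arbitrary dependence gives $D=m$.

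Our findings under (\ref{eq:avg}) are as follows.
\begin{itemize}
\item[(i)] The shape function in Corollary 3.1 of \citet{armstrong} may be chosen from the data (Theorem \ref{thm:shape}). This yields a stabilized BH procedure with finite sample FDR control (Theorem \ref{thm:stab}).
\item[(ii)] For BH itself, the factor $\sum_{k=1}^m1/k$ may be replaced by an observable factor that is close to one when the BH cutoff is stable (Theorem \ref{thm:harmonic}).
\item[(iii)] In regular problems with about $n$ discoveries, the stabilized procedure omits $O(D)$ of the BH discoveries on average, and BH has FDR at most $q+O(D/n)$ (Theorem \ref{thm:cost}). Both orders are optimal (Theorem \ref{thm:lower}).
\item[(iv)] Apart from a degenerate case, asymptotic FDR control needs a law of large numbers only for the total rejection counts, and none for the false rejections (Theorem \ref{thm:lln}).
\end{itemize}
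These results concern problems with many discoveries. They do not lower the worst case constant $1.93$ for unmodified BH, and the stabilized procedure may reject nothing if the BH discoveries are few or the cutoff is unstable.

\section{Finite Sample Results}\label{sec:finite}

Section \ref{sec:control} constructs procedures that control FDR, and Section \ref{sec:bh} bounds the error of BH. Both use the next lemma. Throughout, objects indexed by $x\in[0,1]^m$ depend on $x$ only through $(N_1(x),\ldots,N_m(x))$, which takes finitely many values.

\begin{lemma}\label{lem:main}
Suppose that (\ref{eq:avg}) holds. For each $x$, let $f_x:[0,1]\to[0,\infty)$ be nonincreasing with $\int_0^1f_x(t)\,dt\le q/m$. Then any decoupled copies satisfy
\[
\sum_{i\in\cH}E f_{p^{(i)}}(p_i)\le q .
\]
\end{lemma}
\begin{proof}
Fix $x$ and $z>0$. If $\{t:f_x(t)>z\}$ has length $\ell$, then it is contained in $[0,\ell]$, so $\sum_{i\in\cH}P(f_x(p_i)>z)\le m\ell$. Integrating over $z$ gives $\sum_{i\in\cH}Ef_x(p_i)\le q$. Each $p^{(i)}$ is independent of $p_i$, and all have the same distribution $P$. Hence
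\[
\sum_{i\in\cH}E f_{p^{(i)}}(p_i)=\int\sum_{i\in\cH}Ef_x(p_i)\,dP(x)\le q.\qedhere
\]
\end{proof}

The common distribution of the copies is what allows (\ref{eq:avg}) to be used. The usual device of setting $p_i$ to zero produces a different distribution for each $i$.

\subsection{FDR Control}\label{sec:control}

Let $x\mapsto\nu_x$ be any rule that assigns a probability measure on $(0,\infty)$ to each $x$. Define
\[
\beta_x(r)=\int_{(0,r]}z\,d\nu_x(z),\qquad
\hat\beta(r)=\min_{x:\,d(x,p)\le D}\beta_x(r).
\]

\begin{theorem}\label{thm:shape}
Suppose that (\ref{eq:avg}) and (\ref{eq:dep}) hold. If $p_i\le q\hat\beta(\#\cR)/m$ for every $i\in\cR$, then $\FDR(\cR)\le q+\delta$.
\end{theorem}
\begin{proof}
Let $f_x(t)=\max\{1/r:r\in\{1,\ldots,m\},\ t\le q\beta_x(r)/m\}$. This function is nonincreasing, and
\[
\int_0^1f_x(t)\,dt=\frac qm\sum_{r=1}^m\frac{\beta_x(r)-\beta_x(r-1)}{r}
\le\frac qm\sum_{r=1}^m\nu_x((r-1,r])\le\frac qm .
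\]
If $i\in\cR\cap\cH$ and $d(p,p^{(i)})\le D$, then $p_i\le q\beta_{p^{(i)}}(\#\cR)/m$, and so $1/\#\cR\le f_{p^{(i)}}(p_i)$. Thus $\FDP(\cR)\le\sum_{i\in\cH}f_{p^{(i)}}(p_i)$ outside the event in (\ref{eq:dep}). On that event, $\FDP(\cR)\le1$. Lemma \ref{lem:main} completes the proof.
\end{proof}

With $D=m$ and a constant rule, this is Corollary 3.1 of \citet{armstrong}. For smaller $D$, we can let $\nu_x$ concentrate near the number of BH discoveries, as we now do.

Fix integers $L\ge1$ and $0\le s_0\le s_1\le\cdots\le s_L$. For $1\le u\le L$, say that $x$ \emph{passes check $u$} if
\begin{align}\label{eq:check}
r_{s_{v-1}-2D(v-u+1)}(x)-r_{s_v+2D(v-u)}(x)\le s_v\qquad\text{for }v=u,\ldots,L.
\end{align}
By convention, every $x$ passes check $L+1$. Let $\hat u(x)$ be the first check passed. Put $\hat k(x)=r_{s_{\hat u(x)}}(x)$ if $\hat u(x)\le L$, and $\hat k(x)=0$ otherwise. The \emph{stabilized BH procedure} is
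\[
\ST=\{i:p_i\le q\hat k(p)/m\}\ \text{ if }\hat k(p)\ge1,\qquad \ST=\emptyset\ \text{ otherwise.}
\]
Since $\hat k(p)\le r_0$, we always have $\ST\subseteq\BH$.

The simplest case is $L=1$ and $s_0=s_1=s$. The procedure then runs BH with margin $s$, and reports the result if relaxing the margin by $2D$ moves the cutoff by at most $s$ steps. Allowing several margins lets the data select a small one.

\begin{theorem}\label{thm:stab}
Under (\ref{eq:avg}) and (\ref{eq:dep}), $\FDR(\ST)\le q+\delta$ for every choice of margins. In particular, $\FDR(\ST)\le q$ if each null $p$-value is independent of the $p$-values outside some set of at most $D$ indices that contains its own.
\end{theorem}
\begin{proof}
Let $d(y,y')\le2D$, and suppose that $y$ passes check $u\le L$. For $u+1\le v\le L$, (\ref{eq:shift}) gives
\[
r_{s_{v-1}-2D(v-u)}(y')-r_{s_v+2D(v-u-1)}(y')
\le r_{s_{v-1}-2D(v-u+1)}(y)-r_{s_v+2D(v-u)}(y)\le s_v .
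\]
So $y'$ passes check $u+1$. By symmetry, $|\hat u(y)-\hat u(y')|\le1$.

Now suppose that $\hat k(p)\ge1$, and let $u=\hat u(p)\le L$. If $d(y,p)\le2D$, then $\hat u(y)\ge u-1$, and therefore
\begin{align}\label{eq:key}
\hat k(y)\le r_{s_{u-1}}(y)\le r_{s_{u-1}-2D}(p)\le r_{s_u}(p)+s_u\le\#\ST .
\end{align}
The third inequality is (\ref{eq:check}) with $v=u$. The fourth is the definition of $r_{s_u}(p)=\hat k(p)$.

Let $\nu_x$ be the point mass at $\rho(x)=1\vee\max\{\hat k(y):d(y,x)\le D\}$. If $d(x,p)\le D$, then $\hat k(p)\le\rho(x)\le\#\ST$ by (\ref{eq:key}) and the triangle inequality. Hence $\beta_x(\#\ST)=\rho(x)\ge\hat k(p)$. This shows that $\hat\beta(\#\ST)\ge\hat k(p)$, so Theorem \ref{thm:shape} applies.
\end{proof}

\subsection{An Observable Bound for the BH Procedure}\label{sec:bh}

Only those terms of the harmonic sum that the BH cutoff could reach after a small change in the data need to be counted. Let
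\[
\Lambda=1+\sum_{k=(r_{2D}\vee1)+1}^{r_{-2D}}\frac1k\ \le\ 1+\log\frac{r_{-2D}}{r_{2D}\vee1}.
\]

\begin{theorem}\label{thm:harmonic}
Under (\ref{eq:avg}) and (\ref{eq:dep}), $E[\FDP(\BH)/\Lambda]\le q+\delta$. Consequently,
\begin{align}\label{eq:bhbound}
\FDR(\BH)\le q+\delta+E[1-1/\Lambda].
\end{align}
\end{theorem}
\begin{proof}
Given $x$, let $a=r_D(x)\vee1$ and $b=r_{-D}(x)$. Since $D\ge1$, we have $b\ge1$ and thus $b\ge a$. Put
\[
\Lambda_x=1+\sum_{k=a+1}^b\frac1k,\qquad
f_x(t)=\frac{I(t\le qb/m)}{\Lambda_x\cdot(a\vee\lceil mt/q\rceil)} .
\]
Then $f_x$ is nonincreasing with integral $q/m$. If $d(x,p)\le D$, then (\ref{eq:shift}) gives $r_{2D}\le r_D(x)\le r_0\le b\le r_{-2D}$, so $\Lambda_x\le\Lambda$. If also $i\in\BH$, then $a\vee\lceil mp_i/q\rceil\le r_0\le b$, so $f_x(p_i)\ge1/(\Lambda r_0)$. Thus $\FDP(\BH)/\Lambda\le\sum_{i\in\cH}f_{p^{(i)}}(p_i)$ outside the event in (\ref{eq:dep}). Lemma \ref{lem:main} gives the first claim. The second follows because $\FDP(\BH)\le1$.
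\end{proof}

For $D=m$ we have $\Lambda=\sum_{k=1}^m1/k$, the factor of \citet{by}. The theorem also gives a randomized procedure with FDR at most $q+\delta$, in the spirit of \citet{xr}: report $\BH$ with probability $1/\Lambda$, and otherwise report nothing.

The harmonic sum is needed even when (\ref{eq:dep}) holds with $D=1$ and $\delta=0$. Take $4\le a\le b\le m-2$ and $q\le1/b$. Let the only null $p$-value equal $qk/m$ with probability $q$ for each $k=1,\ldots,b$, and equal $1$ otherwise. Place $a$ non-null $p$-values at $0$, one at $ql/m$ for each $l=a+2,\ldots,b+1$, and the rest at $1$. When the null $p$-value is $qk/m$, move one non-null $p$-value to $1$: a zero if $k\le a$, and the one at $q(k+1)/m$ if $k>a$. BH then makes $a\vee k$ rejections, one of them false, so its FDR is $q(1+\sum_{k=a+1}^b1/k)$. Any two realizations are within distance one, so an independent copy of $p$ verifies (\ref{eq:dep}). Since $r_2\ge a-3$ and $r_{-2}=b+2$, the factor $\Lambda$ exceeds the actual inflation factor by at most $5/(a-2)$.

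\section{Asymptotic Results}\label{sec:asymptotic}

We next determine the cost of stabilization when there are many discoveries. Say that $p$ is \emph{$D$-locally dependent} if there is a graph on $\{1,\ldots,m\}$, with all degrees at most $D-1$, such that $(p_i)_{i\in A}$ and $(p_i)_{i\in B}$ are independent whenever $A$ and $B$ are disjoint and no edge joins them. This implies (\ref{eq:dep}) with $\delta=0$.

Let $\mu_k=EN_k$. Our regularity condition says that $\mu_k$ crosses the line $k$ for the last time at an index of order $n$, and does so at a positive angle. Precisely, for some $\eta\in(0,1)$ and integers $1\le n\le n'\le\min\{m,n/\eta\}$,
\begin{align}\label{eq:reg}
\begin{aligned}
&\mu_n\ge(1+\eta)n,\qquad \mu_k\le(1-\eta)k\quad\text{for }n'<k\le m,\\
&\mu_l-\mu_k\le(1-\eta)(l-k)+D\quad\text{for }n\le k\le l\le n'.
\end{aligned}
\end{align}
For example, suppose that the average distribution function of the $p$-values is a fixed $F$, and that $t^*=\max\{t:qF(t)\ge t\}$ lies in $(0,q)$. Suppose also that $F$ is continuously differentiable near $t^*$, with $qF'(t^*)<1$. Then (\ref{eq:reg}) holds for large $m$ with a fixed $\eta$, taking $n$ and $n'$ near $m(t^*\mp\varepsilon)/q$ for a small $\varepsilon>0$. The condition also allows sparse problems with $n=o(m)$, and it places no restriction on $\mu_k$ for $k<n$.

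\begin{theorem}\label{thm:cost}
Suppose that $p$ is $D$-locally dependent and satisfies (\ref{eq:avg}) and (\ref{eq:reg}). There is a constant $C$, depending only on $\eta$, for which the following hold.
\begin{itemize}
\item[(a)] Take $s_v=2Dv^2$ for $v=0,\ldots,L$. If $L\ge\log(n/D)$ and $n\ge24DL^2/\eta$, then
\[
\FDR(\ST)\le q\qquad\text{and}\qquad E\,\#(\BH\setminus\ST)\le CD .
\]
\item[(b)] $E[1-1/\Lambda]\le CD/n$ and $\FDR(\BH)\le q+CD/n$.
\end{itemize}
\end{theorem}

The choice $L=\lceil\log(em/D)\rceil$ uses neither $n$ nor $\eta$. It meets the conditions of part (a) once $n/D$ exceeds a multiple of $\log^2(em/D)$, and in particular when $n$ is proportional to $m$ and $D=o(m)$. For independent $p$-values, the expected number of omitted discoveries thus stays bounded as $m\to\infty$. By contrast, in the example above with $F$ strictly increasing, dividing $q$ by any constant greater than one omits a number proportional to $m$. Part (b) also shows that the randomized procedure of Section \ref{sec:bh} coincides with BH with probability $1-O(D/n)$.

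Neither order in Theorem \ref{thm:cost} can be reduced. Write $\triangle$ for symmetric difference.

\begin{theorem}\label{thm:lower}
For each $q\in(0,1)$ there are $\eta,c>0$ with the following property. For every $D\ge1$ and infinitely many $m$, some $D$-locally dependent model satisfies (\ref{eq:avg}) and (\ref{eq:reg}) with $n=\lfloor m/4\rfloor$, and has
\[
\FDR(\BH)\ge q+cD/m .
\]
In this model, every procedure $\cR$ with $\FDR(\cR)\le q$, randomized or not, has $E\,\#(\cR\triangle\BH)\ge cD/4$.
\end{theorem}

Finally, we drop local dependence. Theorem 4.2 of \citet{armstrong} assumes laws of large numbers for both the total and the false rejection counts. Unless the last crossing is degenerate, the first is enough under (\ref{eq:avg}).

\begin{theorem}\label{thm:lln}
Suppose that (\ref{eq:avg}) holds for each $m$, and that $m^{-1}\#\{i:p_i\le t\}\to F(t)$ in probability for each $t\in[0,1]$, with $F$ continuous. Let $t^*=\max\{t:qF(t)\ge t\}$. If $t^*>0$ and $t^*$ is a limit of points at which $qF(t)>t$, then $\FDR(\BH)\le q+o(1)$.
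\end{theorem}

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Supplementary Material}

Here we prove the three theorems of Section \ref{sec:asymptotic}. We write $E[X;A]$ for $E[X\,I(A)]$.

\subsection{Proof of Theorem \ref{thm:cost}}

The letter $C$ denotes positive constants that depend only on $\eta$ and may change from line to line. We may assume $n\ge24D/\eta$, since part (a) requires this and part (b) is trivial otherwise.

The main task is to bound how far $r_s$ moves with $s$. A union bound over its possible locations would lose a logarithm. We avoid this with a version of the moment argument of \citet{sss} that keeps track of a second statistic.

\begin{lemma}\label{lem:decouple}
Let $p$ be $D$-locally dependent, and let $Z$ count the $p$-values in a fixed interval. Suppose that $EZ\le(1-2\varepsilon)z$, where $z>0$ and $0<\varepsilon<1/2$. Let $Y$ be a function of $p$ that changes by at most one when one coordinate is changed. Then, for $a<b$ and $w=2(\varepsilon z+D)$,
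\[
P(Z\ge z,\ a\le Y<b)\le e^{-\varepsilon^2z/D}\,P(a-w\le Y<b+w).
\]
In particular, $P(Z\ge z)\le e^{-\varepsilon^2z/D}$.
\end{lemma}
\begin{proof}
Let $g=\lceil\varepsilon z/D\rceil$. Consider ordered $g$-tuples $S$ of distinct, pairwise nonadjacent indices, and let $A_S$ be the event that all $p$-values indexed by $S$ lie in the interval. Choosing an index rules out at most $D$ indices. So, on $\{Z\ge z\}$, at least $(z-(g-1)D)^g\ge((1-\varepsilon)z)^g$ of the events $A_S$ occur. The coordinates in each $S$ are independent, so $\sum_SP(A_S)\le(EZ)^g$.

Let $Y^S$ be the value of $Y$ after the coordinates in $S$ and their neighbors are set to $1$. Then $Y^S$ is independent of $A_S$, and $|Y-Y^S|\le gD\le w/2$. Hence
\begin{align*}
P(A_S,\ a\le Y<b)&\le P(A_S)\,P(a-w/2\le Y^S<b+w/2)\\
&\le P(A_S)\,P(a-w\le Y<b+w).
\end{align*}
Sum over $S$, divide by $((1-\varepsilon)z)^g$, and use $(1-2\varepsilon)/(1-\varepsilon)\le e^{-\varepsilon}$. For the last claim, take $Y$ constant.
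\end{proof}

We first locate $r_s$ roughly. Let $T$ be the largest $k\in(n',m]$ with $N_k\ge(1-\eta/2)k$, and let $T=n'$ if there is none. For $K\ge n'$, split $(K,\infty)$ into the blocks $(K(1+\eta/4)^i,K(1+\eta/4)^{i+1}]$, $i\ge0$. If $T$ lies in a block, and $l$ is the largest integer not exceeding $m$ in that block, then $N_l\ge(1-3\eta/4)l$. Also $\mu_l\le(1-\eta)l\le(1-\eta/4)(1-3\eta/4)l$. Lemma \ref{lem:decouple} with $\varepsilon=\eta/8$ bounds the probability that $T$ lies in this block by $\exp(-\eta^2l/(256D))$. Summing over blocks and using $K\ge D$ gives $P(T>K)\le Ce^{-K/(CD)}$. Therefore $E[T-n']\le CD$.

Next, $\operatorname{var}(N_n)\le D\mu_n$ and $\mu_n-(1+\eta/2)n\ge\eta\mu_n/4$. Chebyshev's inequality gives $P(N_n<(1+\eta/2)n)\le16D/(\eta^2n)$. Let
\[
G=\{N_n\ge(1+\eta/2)n,\ T=n'\}.
\]
Since $n'\le n/\eta$, these bounds yield
\begin{align}\label{eq:good}
P(G^c)\le CD/n,\qquad E[T;G^c]\le CD,\qquad ET\le Cn .
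\end{align}
If $k=r_s>T$, then $k+s\le N_k<(1-\eta/2)k$, so $k<2|s|/\eta$. Consequently,
\begin{align}\label{eq:locate}
r_s\le T\vee(2|s|/\eta)\ \text{ for all }s,\qquad
n\le r_s\le n'\ \text{ on }G\text{ if }|s|\le\eta n/2 .
\end{align}

\begin{lemma}\label{lem:window}
Let $W(s,j)=r_{s-j}-r_{s+j}$. For integers $s,j,J$ with $|s|\le\eta n/4$, $D\le j\le\eta n/4$ and $J\ge12j/(\eta D)$,
\[
EW(s,j)\le Cj\qquad\text{and}\qquad E[(W(s,j)-JD)_+;G]\le CDe^{-J/C}.
\]
\end{lemma}
\begin{proof}
Let $Y_k=\max_{k\le l\le m}(N_l-l)$. For every integer $a$, we have $Y_k\ge a$ if and only if $r_a\ge k$. Thus, for every $j\ge0$,
\begin{align}\label{eq:count}
W(s,j)=\#\{k\in\{1,\ldots,m\}:s-j\le Y_k<s+j\}.
\end{align}

Work on $G$, and put $l=r_{s-j}$. Exactly $(W(s,j)-JD)_+$ of the indices $k$ counted in (\ref{eq:count}) satisfy $l-k\ge JD$. For such a $k$, (\ref{eq:locate}) gives $n\le k\le l\le n'$. We also have $N_k-k<s+j$ and $N_l-l\ge s-j$. Setting $h=\lceil(l-k)/D\rceil\ge J$, we obtain
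\[
Z_{k,h}:=N_{\min\{k+hD,n'\}}-N_k\ \ge\ l-k-2j\ \ge\ hD-3j\ \ge\ (1-\eta/4)hD,
\]
because $D\le j\le\eta hD/12$. It follows that
\[
E[(W(s,j)-JD)_+;G]\le\sum_{h\ge J}\sum_{k=n}^{n'}
P\bigl(Z_{k,h}\ge(1-\eta/4)hD,\ s-j\le Y_k<s+j\bigr).
\]

Apply Lemma \ref{lem:decouple} to each term, with $z=(1-\eta/4)hD$ and $\varepsilon=\eta/4$. Its hypothesis holds because (\ref{eq:reg}) gives
\[
EZ_{k,h}\le(1-\eta)hD+D\le(1-3\eta/4)hD\le(1-\eta/2)z .
\]
Moreover $\varepsilon^2z/D\ge\eta^2h/32$, and $j+w\le(\eta/12+\eta/2+\eta/6)hD\le hD$. Summing over $k$ by means of (\ref{eq:count}) gives
\begin{align}\label{eq:recursion}
E[(W(s,j)-JD)_+;G]\le\sum_{h\ge J}e^{-\eta^2h/32}\,EW(s,hD).
\end{align}

Keep $s$ fixed, and let $M=\sup_{j\ge D}EW(s,j)/j$, which is finite since $W\le m$. Choose $J_0$, depending only on $\eta$, with $\sum_{h\ge J_0}he^{-\eta^2h/32}\le1/2$. For $D\le j\le\eta n/4$, take $J=J_0\vee\lceil12j/(\eta D)\rceil$. Here $W(s,j)\le T$ by (\ref{eq:locate}), so (\ref{eq:good}) and (\ref{eq:recursion}) give
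\[
EW(s,j)\le JD+MD/2+CD\le(C+M/2)j .
\]
For $j>\eta n/4$, (\ref{eq:good}) and (\ref{eq:locate}) give $EW(s,j)\le ET+4j/\eta\le Cj$. Therefore $M\le C+M/2$, which proves the first claim. Substituting $EW(s,hD)\le MhD$ in (\ref{eq:recursion}) proves the second.
\end{proof}

We now prove part (b). On $G$, we have $1-1/\Lambda\le\Lambda-1\le W(0,2D)/n$. Lemma \ref{lem:window} and (\ref{eq:good}) give $E[1-1/\Lambda]\le CD/n$. The FDR bound follows from (\ref{eq:bhbound}) with $\delta=0$.

In part (a), FDR control is Theorem \ref{thm:stab}. For $1\le u\le v\le L$, both subscripts in (\ref{eq:check}) lie in $[s_v-6Dv,s_v+6Dv]$. So $p$ passes check $u$ if $W(s_v,6Dv)\le2Dv^2$ for all $v=u,\ldots,L$. The condition $n\ge24DL^2/\eta$ ensures that $s_v$ and $6Dv$ are at most $\eta n/4$. For $v\ge72/\eta$, Lemma \ref{lem:window} with $J=v^2$ and Markov's inequality give
\[
P\bigl(G,\ W(s_v,6Dv)>2Dv^2\bigr)\le Ce^{-v^2/C}.
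\]
Enlarging $C$ makes this true for smaller $v$ as well. Summing over $v$, and writing $\hat u=\hat u(p)$,
\begin{align}\label{eq:utail}
P(G,\ \hat u>u)\le Ce^{-u^2/C}\qquad\text{for }0\le u\le L.
\end{align}

Let $X=\#(\BH\setminus\ST)$. Since $X\le r_0\le T$, we have $E[X;G^c]\le CD$. Since $L\ge\log(n/D)$,
\[
E[X;G,\ \hat u=L+1]\le Cn'e^{-L^2/C}\le Cne^{-L}\le CD .
\]
If $\hat u=u\le L$, then $\#\ST\ge r_{s_u}$, so $X\le W(0,s_u)$. Put $J_u=\lceil24u^2/\eta\rceil$. By Lemma \ref{lem:window} and (\ref{eq:utail}),
\[
E[X;G,\ \hat u\le L]\le\sum_{u=1}^L\Bigl(J_uD\,P(G,\ \hat u>u-1)+CDe^{-J_u/C}\Bigr)\le CD .
\]
Adding the three bounds completes the proof.

\subsection{Proof of Theorem \ref{thm:lower}}

The construction is a variant of the examples of \citet{armstrong} and \citet{bs}, in which different nulls use different parts of the allowance in (\ref{eq:avg}).

Infinitely many integers $\kappa$ satisfy $q\kappa-\lfloor q\kappa\rfloor\le(1-q)/2$. This is clear for rational $q$, and follows from equidistribution otherwise. Take a large such $\kappa$, and set
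\[
a=\lfloor q\kappa\rfloor,\qquad \theta=q(\kappa+1)-a\in[q,(1+q)/2].
\]
First let $D=1$ and $m=2\kappa$. Place $\kappa-a$ non-null $p$-values at $0$ and $\kappa-1$ at $1$. Place $a$ null $p$-values at $1/m,\ldots,a/m$. Let the last null $p$-value equal $(a+\theta)/m=q(\kappa+1)/m$ with probability $\theta$, and equal $1$ otherwise. For $t<1$,
\[
\sum_{i\in\cH}P(p_i\le t)=\psi(mt),\qquad
\psi(z)=\min\{\lfloor z\rfloor,a\}+\theta I(z\ge a+\theta),
\]
and
\begin{align}\label{eq:psi}
\min\{z,a+\theta\}-1\le\psi(z)\le\min\{z,a+\theta\}.
\end{align}
So (\ref{eq:avg}) holds, the case $t=1$ being trivial. With probability $\theta$, BH makes $\kappa+1$ rejections, of which $a+1$ are false. Otherwise it makes $\kappa$ rejections, of which $a$ are false. Since $q=(a+\theta)/(\kappa+1)$,
\[
\FDR(\BH)-q=\frac{(1-\theta)a}{\kappa(\kappa+1)}\ge\frac{q(1-q)}{4\kappa}
\]
for large $\kappa$.

For general $D$, replace each hypothesis by $D$ identical copies, so that $m=2\kappa D$. The new model is $D$-locally dependent. Neither (\ref{eq:avg}) nor the empirical distribution function is affected, so the FDP of BH is unchanged. This gives the stated bound with $c=q(1-q)/2$.

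To verify (\ref{eq:reg}), take $\eta=(1-q)/5$, $n=\lfloor m/4\rfloor$ and $n'=m$. For large $\kappa$ we have $n'\le n/\eta$, and the condition on $k>n'$ is vacuous. Here $\mu_k=D(\kappa-a)+D\psi(qk/D)$. By (\ref{eq:psi}), $\mu_l-\mu_k\le q(l-k)+D$ for $k\le l$, and
\[
\mu_n\ge(1-q)m/2+qn-D\ge(2-q)n-D\ge(1+\eta)n
\]
for large $\kappa$.

Finally, let $\cR$ be any rejection set, and put $X=\#(\cR\triangle\BH)$. Then
\[
\#(\BH\cap\cH)\le\FDP(\cR)\,\#\cR+X\le\FDP(\cR)\,\#\BH+2X .
\]
Since $\#\BH\ge m/2$, this gives $\FDR(\BH)\le\FDR(\cR)+4EX/m$. If $\FDR(\cR)\le q$, then $EX\ge cD/4$.

\subsection{Proof of Theorem \ref{thm:lln}}

By monotonicity and the continuity of $F$, the empirical distribution function converges to $F$ uniformly, in probability. Let $p'$ be an independent copy of $p$, so that $d(p,p')/m\to0$ in probability. Taking $p^{(i)}=p'$ for all $i$, we obtain (\ref{eq:dep}) for some sequences $D=o(m)$ and $\delta\to0$.

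If $qF(t)>t>0$, then $k=\lceil mt/q\rceil$ is at most $m$ and satisfies $N_k\ge k+2D$ with probability tending to one. On that event, $qr_{2D}/m\ge t$. Such $t$ can be taken arbitrarily close to $t^*$. On the other hand, for each $\varepsilon>0$, the function $qF(t)-t$ is bounded above by a negative constant on $[t^*+\varepsilon,1]$. So $qr_{-2D}/m\le t^*+\varepsilon$ with probability tending to one.

Thus $qr_{2D}/m$ and $qr_{-2D}/m$ both converge in probability to $t^*>0$, and $\Lambda\to1$ in probability. The result follows from (\ref{eq:bhbound}) and bounded convergence.

\end{document}
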